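# Momentum for the Parallel-in-Time Gradient-Type Method: Sharp Worst-Case Orders of Stationary Multistep Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much momentum can accelerate the parallel-in-time gradient-type method of Deng and Heinkenschloss for linear-quadratic discrete-time optimal control problems. We consider $m$-step control updates with constant scalar coefficients and their worst-case asymptotic number of iterations per digit of accuracy. The worst case is taken over problems with $N$ time subintervals, condition number at most $\kappa$, and dynamics with a memory of $\ell$ subintervals. With exact gradients, two steps give the optimal order $\sqrt\kappa$. In the parallel method every further step improves the order. For fixed $m\ge2$ and large $\kappa$ the best order is

$$\ell\sqrt\kappa\,\min\{(N/\ell)^{1/(2m-2)},\ \kappa^{1/(4m-2)}\}.$$

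For fixed $\ell$ and large $N$, schemes with one, two, three, … steps thus need order $\kappa,\kappa^{2/3},\kappa^{3/5},\ldots$ iterations. If $m$ is unrestricted, the best order is $\ell\sqrt\kappa\log(2\min\{N/\ell,\kappa\})$. The loss is caused by the lagged interface data. If these are extrapolated, a two-step scheme achieves $O(\ell\sqrt\kappa)$ for every $N$, with no additional state solves, adjoint solves, or communication.

**Key words** Optimal control, parallel computation, momentum, stationary iterative methods, lower bounds

**AMS subject classifications** 49M05, 49M27, 65F10, 65Y05

## 1 Introduction

We study the acceleration of the parallel-in-time gradient-type method of Deng and Heinkenschloss [3] for convex linear-quadratic discrete-time optimal control (DTOC) problems. This method assigns one of $N$ time subintervals to each processor. Every processor makes one state sweep and one adjoint sweep, starting from interface values that its neighbors computed one iteration earlier. The resulting direction takes the place of the gradient. Convergence for small step sizes is proved in [3], and nearly perfect speed-up over the serial gradient method is observed there for moderate $N$.

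For ill-conditioned problems, however, the natural serial competitor uses momentum. One momentum term reduces the order of the iteration count from $\kappa$ to $\sqrt\kappa$ [11], and further terms do not improve the worst-case rate [12], [13]. We ask how many momentum terms the parallel method needs to keep its speed-up against this competitor.

We show that, for stationary schemes with scalar coefficients and in the worst case, no number is enough. Suppose that the dynamics have a memory of a fixed number of subintervals and that $\kappa$ is large compared with $N$. Then the best speed-up that can be guaranteed has order $N^{1/2}$ with one momentum term, $N^{3/4}$ with two, $N^{5/6}$ with three, and $N/\log N$ with arbitrarily many. These orders follow from matching upper and lower bounds in Theorem 3.1. The obstruction is a first-order error due to the lag at the interfaces. Theorem 3.2 shows that cancelling this error by extrapolation restores a speed-up of order $N$ with one momentum term.

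The closest earlier results concern gradients that arrive with one fixed delay $d$. Arjevani, Shamir, and Srebro [1] obtain the order $d\kappa$ for the delayed gradient method and a general lower bound of order $d\sqrt\kappa$. Gürbüzbalaban, Rafi, Aybat, and Bajwa [7] show that the heavy-ball and Nesterov methods lose the order $\sqrt\kappa$ under delay, while a more general two-step scheme attains $d\sqrt\kappa$. In that model two steps therefore suffice. The direction in [3] mixes all delays from $0$ to $2N-2$, and an iteration count proportional to the largest delay would cancel the parallel gain. Our bounds have the orders $N\kappa$ and $N\sqrt\kappa$ if nothing is assumed about the dynamics. The dependence on the number of momentum terms appears when the memory of the dynamics is short compared with the horizon, and to our knowledge it has not been observed before.

Other time-parallel methods embed multilevel time integrators in the optimization [5], [6]. Rates independent of $N$ are proved in [9] for a Schwarz method, which solves a coupled optimality system on each subinterval.

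Several of our tools have known sources. The use of a conformal map to bound the rate of stationary methods comes from the gain margin approach in [12], [13]. Our logarithmic lower bound is in the spirit of Bode's gain-phase relation [2]. Geometrically spaced parameters are familiar from rational approximation [10]. The interface formula is an exponentially smoothed trend forecast, cf. [8], and corrections for late interface data are used in asynchronous finite difference schemes [4].

Section 2 recalls the method and defines the problem class. Section 3 introduces the multistep schemes, states the two theorems, and proves them. Section 4 evaluates the parameters of the class for an advection diffusion problem.

## 2 Parallel Gradient-Type Method

Let the $Q_k$ be symmetric positive semidefinite and the $R_k$ symmetric positive definite. For given $y_0$ the DTOC problem is

$$\begin{aligned}&\text{minimize }\sum_{k=0}^{K-1}\Big[\tfrac12y_{k+1}^TQ_{k+1}y_{k+1}+d_{k+1}^Ty_{k+1}+\tfrac12u_k^TR_ku_k+e_k^Tu_k\Big]\\&\text{subject to } y_{k+1}=A_ky_k+B_ku_k+c_k,\qquad k=0,\ldots,K-1.\end{aligned}\tag{2.1}$$

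Let $\mathbf Q,\mathbf R,\mathbf B$ be block diagonal with $k$th blocks $Q_{k+1},R_k,B_k$. Let $\mathbf L$ be block lower triangular with identities on the diagonal and $A_k\cdots A_{l+1}$ in position $(k,l)$, $l<k$. After elimination of the states the Hessian is

$$\mathbf H=\mathbf R+\mathbf G^T\mathbf G,\qquad \mathbf G\stackrel{\text{def}}{=}\mathbf Q^{1/2}\mathbf L\mathbf B .$$

Given $0=K_0<\dots<K_N=K$, processor $i$ owns the indices $K_i\le k<K_{i+1}$. In iteration $j$ it computes

$$\begin{aligned}y_{k+1}^{(j)}&=A_k\tilde y_k^{(j)}+B_ku_k^{(j)}+c_k,\\ p_k^{(j)}&=Q_{k+1}y_{k+1}^{(j)}+d_{k+1}+A_{k+1}^T\tilde p_{k+1}^{(j)},\\ g_k^{(j)}&=R_ku_k^{(j)}+e_k+B_k^Tp_k^{(j)} .\end{aligned}\tag{2.2}$$

Here $\tilde y_0^{(j)}=y_0$, and the term with $\tilde p_K^{(j)}$ is absent. Inside a subinterval the tildes can be dropped. At the interfaces,

$$\tilde y_{K_i}^{(j)}=y_{K_i}^{(j-1)},\qquad \tilde p_{K_i}^{(j)}=p_{K_i}^{(j-1)},\qquad i=1,\ldots,N-1.\tag{2.3}$$

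The method of [3] is $\mathbf u^{(j+1)}=\mathbf u^{(j)}-\alpha\mathbf g^{(j)}$.

For $z\in\mathbb C$ let $\mathbf G(z)$ be obtained from $\mathbf G$ by replacing $A_{K_i}$ with $zA_{K_i}$ at every interface, and set

$$\mathbf H(z)\stackrel{\text{def}}{=}\mathbf R+\mathbf G(z)^T\mathbf G(z).$$

The transpose is taken without conjugation. If $\mathbf D(z)$ multiplies the components owned by processor $i$ by $z^i$, in either the control or the state space, then

$$\mathbf G(z)=\mathbf D(z)\mathbf G\mathbf D(z)^{-1},\qquad z\ne0.\tag{2.4}$$

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

**Definition 2.1** *For $\kappa\ge1$ and integers $1\le\ell\le N$, the class $\mathcal P(\kappa,\ell,N)$ consists of all problems (2.1), of any dimensions and with any partition into $N$ subintervals, such that*

$$\kappa^{-1}\mathbf I\preceq\mathbf H\preceq\mathbf I,\qquad\|\mathbf G(1+1/\ell)\|\le3 .$$

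The bound $\mathbf H\preceq\mathbf I$ only fixes the scale of the objective, and it implies $\|\mathbf G\|\le1$. The second condition says that the response to a control stays bounded if the state is amplified by $1+1/\ell$ at each interface. We call $\ell$ the *memory* of the dynamics.

**Lemma 2.2** *For problems in $\mathcal P(\kappa,\ell,N)$ and $|z|\le1+1/\ell$,*

$$\|\mathbf G(z)\|\le3,\qquad\|\mathbf H(z)\|\le10,\qquad\|\mathbf G(z)-\mathbf G\|\le4\min\{1,\ell|1-z|\}.\tag{2.5}$$

*The classes increase with $\ell$, and for $\ell=N$ the second condition in Definition 2.1 follows from the first.*

**Proof:** By (2.4), $\|\mathbf G(z)\|$ depends only on $|z|$, and by the maximum principle it is nondecreasing in $|z|$. This gives the first two bounds, the monotonicity in $\ell$, and $\|\mathbf G(z)-\mathbf G\|\le4$. The Schwarz lemma on $|z-1|\le1/\ell$ completes (2.5). The polynomial $z^{N-1}\mathbf G(1/z)$ has norm at most one on the unit circle, and hence inside it. Thus $\|\mathbf G(1+1/N)\|\le(1+1/N)^{N-1}<3$. □

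## 3 Multistep Gradient-Type Methods

### 3.1 Derivation of the Methods

An *$m$-step scheme* combines (2.2) and (2.3) with the update

$$\mathbf u^{(j+1)}=\sum_{i=0}^{m-1}\beta_i\mathbf u^{(j-i)}-\sum_{i=0}^{m-1}\alpha_i\mathbf g^{(j-i)},\qquad\sum_{i=0}^{m-1}\beta_i=1.\tag{3.1}$$

The real coefficients may depend on $\kappa,\ell,N$, but not on $j$. The case $m=1$ is the method of [3]. The case $m=2$ contains the heavy-ball method and Nesterov's method with constant parameters.

An *extrapolated $m$-step scheme* also modifies (2.3). Let $x^{(j)}$ denote a received value $y_{K_i}^{(j-1)}$ or $p_{K_i}^{(j-1)}$. The receiving processor replaces it by $\tilde x^{(j)}$, where

$$\delta^{(j)}=(1-\varepsilon)\delta^{(j-1)}+\varepsilon\big(x^{(j)}-x^{(j-1)}\big),\qquad\tilde x^{(j)}=x^{(j)}+\delta^{(j)},\qquad\varepsilon=\frac1{4\ell}.\tag{3.2}$$

This requires only local vector operations.

Both iterations are affine maps of the stored quantities. The solution of (2.1), with its adjoint and with $\mathbf g=0$, $\delta=0$, is a fixed point. We denote the spectral radius of the linear part by $\rho$ and define

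$$a(z)=1-\sum_{i=0}^{m-1}\beta_iz^{i+1},\qquad b(z)=\sum_{i=0}^{m-1}\alpha_iz^{i+1}.$$

An eigenvalue $1/z$ corresponds to a nonzero solution of the homogeneous iteration in which all quantities are proportional to $z^{-j}$. For such a solution the lag (2.3) multiplies interface values by $z$. Hence the control part $\mathbf v$ determines all other parts through (2.2), and the direction is $\mathbf H(z)\mathbf v$. It follows that $1/z$ is an eigenvalue if and only if

$$\mathbf P(z)\stackrel{\text{def}}{=}a(z)\mathbf I+b(z)\mathbf H(\zeta(z))\tag{3.3}$$

is singular, where $\zeta(z)=z$. For the extrapolated scheme the same argument applies to all $z\ne1/(1-\varepsilon)$, with

$$\zeta(z)=z\Big(1+\frac{\varepsilon(1-z)}{1-(1-\varepsilon)z}\Big)=1-\frac{(1-z)^2}{1-(1-\varepsilon)z}.\tag{3.4}$$

The purpose of (3.2) is the double zero of $1-\zeta$ at $z=1$.

### 3.2 Convergence Rates

We measure the asymptotic iteration count by $1/(1-\rho)$, which is read as $\infty$ if $\rho\ge1$. For schemes without extrapolation let

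$$T_m\stackrel{\text{def}}{=}\inf_{m\text{-step schemes}}\ \sup_{\mathcal P(\kappa,\ell,N)}\frac1{1-\rho},\qquad T_\infty\stackrel{\text{def}}{=}\inf_mT_m .$$

If (3.1) is used with exact gradients and the Hessian eigenvalues range over $[1/\kappa,1]$, the corresponding values are $(\kappa+1)/2$ for $m=1$ and $(\sqrt\kappa+1)/2$ for every $m\ge2$ [11], [12], [13].

We write $n=N/\ell$. The letters $c,C$ denote positive absolute constants, and $c(m),C(m)$ denote positive constants that depend only on $m$.

**Theorem 3.1** *Let $\kappa\ge10^6$ and $1\le\ell\le N$. Set $\Theta_1=\sqrt\kappa$ and*

$$\Theta_m=\min\{n^{1/(2m-2)},\ \kappa^{1/(4m-2)}\},\qquad m\ge2 .$$

*i. For every $m\ge1$,*
$$c(m)\,\ell\sqrt\kappa\,\Theta_m\le T_m\le Cm\,\ell\sqrt\kappa\,\Theta_m .$$

*ii. With $\Lambda=\log(2\min\{n,\kappa\})$,*
$$c\,\ell\sqrt\kappa\,\Lambda\le T_\infty\le C\,\ell\sqrt\kappa\,\Lambda .$$
*The upper bound is achieved with $m=2+\lceil\log\min\{n,\kappa\}\rceil$.*

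**Theorem 3.2** *For all $\kappa\ge1$ and $\ell\ge1$ there is an extrapolated two-step scheme, with coefficients independent of $N$, such that $1/(1-\rho)\le C\ell\sqrt\kappa$ for every $N\ge\ell$ and every problem in $\mathcal P(\kappa,\ell,N)$.*

With equal subintervals a parallel iteration takes $1/N$ of the time of a serial one, if communication and the vector operations (3.1), (3.2) are ignored. A worst-case count $T$ then corresponds to a speed-up of order $N\sqrt\kappa/T$ over the worst case of the best serial scheme. Table 3.1 lists the two limiting regimes.

| Scheme | Iterations if $n\ge\sqrt\kappa$ | Speed-up if $\kappa\ge n^3$ |
|---|---|---|
| $m=1$ | $\ell\kappa$ | $n/\sqrt\kappa$ |
| $m=2$ | $\ell\kappa^{2/3}$ | $n^{1/2}$ |
| $m=3$ | $\ell\kappa^{3/5}$ | $n^{3/4}$ |
| $m$ unrestricted | $\ell\sqrt\kappa\log\kappa$ | $n/\log(2n)$ |
| $m=2$, extrapolated | at most $\ell\sqrt\kappa$ | at least $n$ |

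Table 3.1: Worst-case orders for $\kappa\ge10^6$.

### 3.3 Proof of the Lower Bounds

We associate with each scheme a function $\chi$ that has positive real part in the right half-plane. A family of test problems bounds $\operatorname{Re}\chi$ from below on the imaginary axis. The Poisson formula then gives the logarithm, and a count of zeros and poles gives the exponents.

We may assume $n\ge26$. Indeed, if $N<26$, the serial bounds quoted above suffice, because the class contains problems with $\mathbf G=0$ and $\mathbf H=\lambda\mathbf I$ for all $\lambda\in[1/\kappa,1]$. If $N\ge26>n$, we replace $\ell$ by $\lfloor N/26\rfloor\in[\ell/52,\ell]$, which shrinks the class and increases $n$. Set

$$\tau=\pi/\lceil n\rceil<1/8 .$$

**Test problems.** Let $\xi,\eta\in[-1/3,1/3]$. Take $K=N$, scalar controls, states in $\mathbb R^{\ell+1}$, and $R_k=1/\kappa$. Let $A_k$ be the downward shift. Let $B_k$ be the first unit vector for $k<N-\ell$ and zero otherwise. Define $Q_k$ by $y^TQ_ky=(\xi y^{1}-\eta y^{\ell+1})^2$, where superscripts denote components.

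Up to a real isometry, $\mathbf G(z)$ maps $\mathbf v$ to $(\xi v_k-\eta z^\ell v_{k-\ell})_{k=0}^{N-1}$, where $v_k$ is read as zero unless $0\le k<N-\ell$. Thus $\|\mathbf G(z)\|\le(1+|z|^\ell)/3$, and the problem lies in $\mathcal P(\kappa,\ell,N)$.

The coordinates $0,\ell,\ldots,(\lceil n\rceil-2)\ell$ span an invariant subspace of $\mathbf G(z)^T\mathbf G(z)$. On it this matrix is tridiagonal Toeplitz, with diagonal $\xi^2+\eta^2z^{2\ell}$ and off-diagonals $-\xi\eta z^\ell$. Hence it has the eigenvalue

$$h(z)=(\xi-\eta z^\ell\cos\tau)^2+\eta^2z^{2\ell}\sin^2\tau.\tag{3.5}$$

**The function $\chi$.** Fix an $m$-step scheme whose worst-case spectral radius is $\rho_*<1$, and let $\rho_*<r<1$. By (3.3), $a+b(\kappa^{-1}+h)$ has no zero in $|z|\le1/r$. The choice $\xi=\eta=0$ shows that $f=b/(a+b/\kappa)$ is holomorphic on this closed disk. Moreover,

$$1+f(z)h(z)\ne0\qquad\text{for }|z|\le1/r,\quad\xi,\eta\in[-1/3,1/3].\tag{3.6}$$

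The choice $\eta=0$ shows that $f$ omits $(-\infty,-9]$. Using the principal square root, we can therefore define

$$\chi(s)\stackrel{\text{def}}{=}\big(9+f(z)\big)^{-1/2},\qquad s=\frac{1-rz}{1+rz}.$$

This function is holomorphic with positive real part on $\operatorname{Re}s\ge0$, including $s=\infty$, and it is real for real $s$. The point $z=1$ corresponds to $s_0=(1-r)/(1+r)$. Since $a(1)=0$, we have $\chi(s_0)=(9+\kappa)^{-1/2}$. Consequently

$$\frac1{1-r}\ge\frac1{2s_0}\ge\frac12\,\ell\sqrt\kappa\,W,\qquad W\stackrel{\text{def}}{=}\frac{\chi(s_0)}{\ell s_0}.\tag{3.7}$$

It suffices to bound $W$ from below and let $r\downarrow\rho_*$.

**Lemma 3.3** *Let $0<\omega\le1/(2\ell)$. If $|\chi(\mathrm i\omega)|\le1/9$ and $\max\{|\chi(\mathrm i\omega)|,\ell\omega\}\ge2\tau$, then $\operatorname{Re}\chi(\mathrm i\omega)\ge\ell\omega/26$.*

**Proof:** At $s=\mathrm i\omega$ we have $z^\ell=r^{-\ell}\mathrm e^{-\mathrm i\vartheta}$ with $\vartheta=2\ell\arctan\omega\in[\ell\omega,1]$. At this point put

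$$\psi=1/f=\chi^2/(1-9\chi^2),\qquad\sigma=|\psi|^{1/2}.$$

Then $\sqrt{9/10}\,|\chi|\le\sigma\le\sqrt{9/8}\,|\chi|\le1/8$, and $\sigma\ge\tau$ or $\vartheta\ge2\tau$. Since $|\arg(9+f)|\le|\arg f|$, we also have $\operatorname{Re}\chi\ge\sqrt{8/9}\operatorname{Re}\sqrt\psi$. It is therefore enough to derive a contradiction from $\operatorname{Re}\sqrt\psi\le\vartheta/24$.

The function $\operatorname{Re}\sqrt w=((|w|+\operatorname{Re}w)/2)^{1/2}$ is continuous and subadditive on $\mathbb C$. Let $w(\eta)=\psi+\eta^2\mathrm e^{-2\mathrm i\vartheta}\sin^2\tau$. We claim that

$$\operatorname{Re}\sqrt{w(1/6)}\le\vartheta/8.\tag{3.8}$$

If $\vartheta\ge2\tau$, subadditivity gives the bound $\vartheta/24+\tau/6\le\vartheta/8$. Otherwise $\vartheta<2\tau\le2\sigma$, and $w=w(1/6)$ satisfies

$$-\operatorname{Re}w\ge\sigma^2-2(\vartheta/24)^2-\tau^2/36\ge\sigma^2/4,\qquad|\operatorname{Im}w|\le\sigma\vartheta/12+\tau^2\vartheta/18 .$$

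Thus $|\operatorname{Im}\sqrt w|\ge\sigma/2$ and $\operatorname{Re}\sqrt w=|\operatorname{Im}w|/(2|\operatorname{Im}\sqrt w|)\le\vartheta/12+\tau\vartheta/18$. This proves (3.8).

Since $\frac16\sin\vartheta\cos\tau>\vartheta/8$, the intermediate value theorem gives $\eta\in[0,1/6]$ with $\eta\sin\vartheta\cos\tau=\operatorname{Re}\sqrt{w(\eta)}$. Then

$$\xi=\eta\,\mathrm e^{-\mathrm i\vartheta}\cos\tau+\mathrm i\sqrt{w(\eta)}$$

is real, and $|\xi|\le1/6+\sigma+\tau/6<1/3$. By (3.5), the test problem with parameters $(\xi,r^\ell\eta)$ has $h(z)=-\psi$. This contradicts (3.6). □

**Proof of the lower bound in Theorem 3.1 ii:** For real $s>0$ the Poisson formula reads

$$\frac{\chi(s)}s=\frac2\pi\int_0^\infty\frac{\operatorname{Re}\chi(\mathrm i\omega)}{s^2+\omega^2}\,d\omega .\tag{3.9}$$

In particular $\chi(s)/s$ is decreasing. The same formula holds for $\tilde\chi=\chi/(1+\chi)$, whose real part is $(\operatorname{Re}\chi+|\chi|^2)/|1+\chi|^2>0$.

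For $2\tau\le\ell\omega\le1/2$ we have $\operatorname{Re}\tilde\chi(\mathrm i\omega)\ge\ell\omega/50$. If $|\chi(\mathrm i\omega)|\le1/9$ this follows from Lemma 3.3, and otherwise $\operatorname{Re}\tilde\chi\ge1/100$. Since $\chi(s)\ge\tilde\chi(s)$, integration gives

$$\frac{\chi(s)}{\ell s}\ge\frac1{50\pi}\log\frac{\ell^2s^2+1/4}{\ell^2s^2+4\tau^2}\ge\frac1{400},\qquad0<s\le\frac1{2\ell}.\tag{3.10}$$

We must have $s_0<1/(2\ell)$. Otherwise we could increase $r$ until $s_0=1/(2\ell)$, and (3.10) would give $\kappa^{-1/2}\ge1/800$. Thus (3.10) applies at $s_0$ and shows $\ell s_0\le400/\sqrt\kappa$. Applying it once more,

$$W\ge\max\Big\{\frac1{400},\ \frac1{50\pi}\log\frac{1/4}{400^2/\kappa+4\pi^2/n^2}\Big\}\ge c\Lambda .$$

The claim follows from (3.7). □

**Proof of the lower bound in Theorem 3.1 i:** The function $\chi^2$ is real rational of degree $m'\le m$. It has no zeros or poles in the closed right half-plane or at infinity. Hence

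$$\chi(s)^2=\chi(0)^2\prod_{l=1}^{2m'}(1+s/\lambda_l)^{\epsilon_l},\qquad\operatorname{Re}\lambda_l>0,\quad\epsilon_l=\pm1,\quad\sum_l\epsilon_l=0,$$

with nonreal factors in conjugate pairs. For $\omega>0$ define

$$\nu(\omega)=\sum_{|\lambda_l|<\omega}\epsilon_l,\qquad F(\omega)=\chi(0)^2\prod_l\max\Big\{1,\frac\omega{|\lambda_l|}\Big\}^{\epsilon_l},\qquad\operatorname{sep}(\omega)=\min_l\max\Big\{\frac\omega{|\lambda_l|},\frac{|\lambda_l|}\omega\Big\}.$$

Then $d\log F/d\log\omega=\nu$ almost everywhere, and $2^{-m}\le\chi(\omega)^2/F(\omega)\le2^m$.

The moduli $|\lambda_l|$ cut $(0,\infty)$ into intervals, which we call gaps. If $\nu=2$ on a gap, the number of moduli to its left, counted with multiplicity, is even and differs from $0$ and $2m'$. Therefore *at most $m-1$ gaps have $\nu=2$*.

Suppose $\operatorname{sep}(\omega)\ge4m$. On the half circle $|s|=\omega$, $\operatorname{Re}s\ge0$, we extract the dominant term from each factor and obtain

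$$\chi(s)^2=F(\omega)(s/\omega)^{\nu(\omega)}\mathrm e^{E(s)},\qquad|E(s)|\le\frac{4m}{\operatorname{sep}(\omega)}\le1,\tag{3.11}$$

where $E$ is continuous and $E(\omega)$ is real. Following the argument along the arc from $\omega$ to $\mathrm i\omega$ gives

$$2\arg\chi(\mathrm i\omega)=\nu(\omega)\pi/2+\operatorname{Im}E(\mathrm i\omega).\tag{3.12}$$

Since $\operatorname{Re}\chi>0$, this forces $\nu(\omega)\le2$.

Let $|\cdot|_{\log}$ denote the measure $d\omega/\omega$. The set where $\operatorname{sep}<4m$ has measure at most $4m\log(4m)$, and $\nu\le m$ there. Integrating $\nu$, we find for $0<\omega\le\omega'$ that

$$2\log\frac{\chi(\omega')}{\chi(\omega)}\le\log\frac{\omega'}\omega+\big|\{\nu=2\}\cap[\omega,\omega']\big|_{\log}+C(m).\tag{3.13}$$

By (3.10) and $\chi(s_0)<1/800$ there is a smallest $s_1\in(s_0,1/(2\ell)]$ with $\chi(s_1)=1/800$. Put $X=1600mW\ge4m$. For $\omega\in[s_0,s_1]$, (3.9) gives $\chi(\omega)\le W\ell\omega$. Together with (3.10) this yields $s_1/\omega\le X\chi(s_1)/\chi(\omega)$. Hence (3.13) implies

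$$\log\frac{\chi(s_1)}{\chi(\omega)}\le\log X+\big|\{\nu=2\}\cap[\omega,s_1]\big|_{\log}+C(m).\tag{3.14}$$

Call $\omega\in[s_0,s_1]$ *remote* if $\nu(\omega)=2$ and $\operatorname{sep}(\omega)\ge X$. The remote points form a closed set. At a remote point, (3.11) gives $\mathrm e^{-1}\le|\chi(\mathrm i\omega)|/\chi(\omega)\le\mathrm e$, so $|\chi(\mathrm i\omega)|<1/9$. By (3.12),

$$\operatorname{Re}\chi(\mathrm i\omega)\le\frac{2m}X|\chi(\mathrm i\omega)|\le\frac{2m\,\mathrm eW\ell\omega}X<\frac{\ell\omega}{26}.$$

Lemma 3.3 now forces $|\chi(\mathrm i\omega)|<2\tau$. Thus $\chi(\omega)\le2\mathrm e\pi/n$ at every remote point.

If there is no remote point, each gap with $\nu=2$ meets $[s_0,s_1]$ in measure at most $2\log X$. Then (3.14) at $\omega=s_0$ gives

$$\sqrt\kappa\le C(m)X^{2m-1}.$$

Otherwise $m\ge2$, and we apply (3.14) at the largest remote point $\omega$. Its own gap meets $[\omega,s_1]$ in measure at most $\log X$. Each of the at most $m-2$ other gaps with $\nu=2$ contributes at most $2\log X$. Therefore

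$$n\le C(m)X^{2m-2}.$$

In both cases $W\ge c(m)\Theta_m$, and (3.7) completes the proof. □

### 3.4 Proof of the Upper Bounds

All schemes come from one formula. Let $M=2\cdot10^4$. Given $m$ and a parameter $\theta\ge1$, set

$$q_0=\frac1{2Mm\theta\sqrt\kappa},\qquad s_0=\frac{q_0}\ell,\qquad r=\frac{1-s_0}{1+s_0},\qquad\omega_i=\theta^{-2i},$$

and define

$$q=\ell\,\frac{1-rz}{1+rz},\qquad Z(q)=m\theta^2\Big(q_0+\sum_{i=1}^{m-1}\frac{\omega_iq}{q+\omega_i}\Big),\tag{3.15a}$$

$$\Phi(z)=M^2qZ(q),\qquad\Psi(z)=\frac{\Phi(z)}{1-\Phi(z)/\Phi(0)},\qquad\phi(z)=\Psi(z)-\Psi(1).\tag{3.15b}$$

For Theorem 3.1 we take

$$\theta=\min\big\{(Mmn)^{1/(2m-2)},\ (2Mm\sqrt\kappa)^{1/(2m-1)}\big\},\tag{3.16}$$

omitting the first entry if $m=1$. For Theorem 3.2 we take $m=2$ and $\theta=1$.

If $m=1$ then $Z\equiv1$, and if $m\ge2$ then $Z(\ell)\ge m/(1+\omega_1)\ge1$. Hence $\Phi(0)\ge M^2$. Also $0<\Phi(1)\le(Mm\theta q_0)^2=1/(4\kappa)$, so $0<\Psi(1)\le1/(2\kappa)$.

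The real rational function $\phi$ has degree at most $m$, a pole at $0$, and a zero at $1$. Write $\phi=a/b$ with coprime polynomials and $a(0)=1$. Then $a(1)=b(0)=0$, so $a$ and $b$ define an update (3.1).

We will show that $\mathbf P(z)$ is invertible for $|z|\le1+s_0$. This implies

$$\frac1{1-\rho}\le\frac2{s_0}=4Mm\theta\,\ell\sqrt\kappa .\tag{3.17}$$

Fix such a $z$ and put $t=|q|$. From $r|z|\le1-s_0$ we get $\operatorname{Re}q\ge q_0/2$, and hence $|q-q_0|\le t$. Therefore

$$\ell|1-z|=\frac{2|q-q_0|}{(1-s_0)|1+q/\ell|}\le3t.\tag{3.18}$$

The terms of $Z$ satisfy

$$\Big|\frac{\omega_iq}{q+\omega_i}\Big|\le\min\{t,\omega_i\},\qquad\operatorname{Re}\frac{\omega_iq}{q+\omega_i}\ge\frac{\omega_it^2}{(t+\omega_i)^2}\ge\frac14\min\Big\{\omega_i,\frac{t^2}{\omega_i}\Big\}.\tag{3.19}$$

Let $\Gamma=\cos(\frac12\arg\Phi)$ and $Y=\operatorname{Re}\sqrt\Phi=\Gamma|\Phi|^{1/2}$. Since $q$ and $Z$ have positive real parts, concavity of the cosine gives $\Gamma\ge\frac12(\cos\arg q+\cos\arg Z)$. It follows that

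$$\Gamma\ge\frac{\operatorname{Re}Z}{2|Z|},\qquad Y\ge\frac M2\sqrt{\frac t{|Z|}}\operatorname{Re}Z,\qquad Y\ge M\sqrt{\operatorname{Re}q\operatorname{Re}Z}\ge\frac1{\sqrt{8m\kappa}}.\tag{3.20}$$

**Lemma 3.4** *Consider a problem in $\mathcal P(\kappa,\ell,N)$. Let $|z|\le1+s_0$, and let $\zeta=\zeta(z)$ satisfy $|\zeta|\le1+1/\ell$. Suppose that*

$$\text{(a)}\quad Y\ge8\|\mathbf G(\zeta)-\mathbf G\|\qquad\text{or}\qquad\text{(b)}\quad\Gamma\ge12\max_{0\le i<N}|\zeta^{2i}-1| .$$

*Then $\mathbf P(z)$ is invertible and $\|b(z)\mathbf P(z)^{-1}\|\le16\sqrt m\,\kappa$.*

**Proof:** If $b(z)=0$, then $a(z)\ne0$ and the claim is clear. Otherwise we must bound the inverse of $\phi\mathbf I+\mathbf H(\zeta)$. If $|\Phi|\ge50$, then $|\phi|\ge48$, and the claim follows from $\|\mathbf H(\zeta)\|\le10$.

Let $|\Phi|<50$ and let $\mathbf v$ be a complex unit vector. Define $x>0$ and $S$ by

$$x^2=\mathbf v^*\mathbf H\mathbf v-\Psi(1),\qquad S=\Gamma(|\Phi|+x^2).$$

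Then $\Psi(1)\le1/(2\kappa)\le x^2\le1$ and $\mathbf v^*\mathbf H\mathbf v\le2x^2$. Moreover $S\ge Y^2$ and $S\ge2Yx\ge1/(2\sqrt m\,\kappa)$. We have

$$\mathbf v^*(\phi\mathbf I+\mathbf H)\mathbf v=\Psi+x^2=\frac{(1-x^2/\Phi(0))\Phi+x^2}{1-\Phi/\Phi(0)}.$$

After rotation by the angle $-\frac12\arg\Phi$, the numerator has real part at least $(1-M^{-2})S$. The denominator has modulus at most $1+50M^{-2}$. Hence $|\Psi+x^2|\ge S/2$.

In case (a), since $\mathbf G$ is real and $\|\mathbf G\mathbf v\|\le\sqrt2\,x$,

$$|\mathbf v^*(\mathbf H(\zeta)-\mathbf H)\mathbf v|\le2\sqrt2\,xY/8+Y^2/64\le S/4 .$$

Thus $|\mathbf v^*(\phi\mathbf I+\mathbf H(\zeta))\mathbf v|\ge S/4\ge1/(8\sqrt m\,\kappa)$ for all unit vectors $\mathbf v$, which proves the claim.

In case (b) let $\mathbf D=\mathbf D(\zeta)$, so that $\|\mathbf D^2-\mathbf I\|\le\Gamma/12$. By (2.4),

$$\mathbf D(\phi\mathbf I+\mathbf H(\zeta))\mathbf D=\phi\mathbf D^2+\mathbf R^{1/2}\mathbf D^2\mathbf R^{1/2}+\mathbf G^T\mathbf D^2\mathbf G .$$

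The quadratic form of this matrix at $\mathbf v$ differs from $\Psi+x^2$ by at most

$$\frac\Gamma{12}\big(|\phi|+\mathbf v^*\mathbf H\mathbf v\big)\le\frac\Gamma{12}\big(2|\Phi|+3x^2\big)\le\frac S4 .$$

Its inverse therefore has norm at most $8\sqrt m\,\kappa$, and $\|\mathbf D\|^2\le2$ gives the claim. □

**Proof of the upper bounds in Theorem 3.1:** Here $\zeta=z$. By (2.5) and (3.18), condition (a) holds whenever $Y\ge96\min\{1,t\}$. If $m=1$, then $Y\ge M\sqrt t/2$ by (3.20), so (a) holds.

Let $m\ge2$. By (3.16) we have $q_0\le\omega_m$, and either $q_0=\omega_m$ or $\omega_{m-1}=1/(Mmn)$. We use (3.19) and (3.20) in three ranges of $t$.

*Range $t\ge\omega_1$.* Here $|Z|\le m^2$ and $\operatorname{Re}Z\ge m/4$. Thus $Y\ge M\sqrt t/8$, and (a) holds.

*Range $\omega_{m-1}\le t\le\omega_1$.* Some $i\in\{1,\ldots,m-1\}$ satisfies $1/\theta\le t/\omega_i\le\theta$. Hence $\operatorname{Re}Z\ge m\theta t/4$, while $|Z|\le m^2\theta^2t$. Thus $Y\ge Mt/8$, and (a) holds.

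*Range $t\le\omega_{m-1}$.* With $\bar t=\max\{t,q_0\}$,

$$|Z|\le m^2\theta^2\bar t,\qquad\operatorname{Re}Z\ge m\theta^2\Big(q_0+\frac{t^2}{4\omega_{m-1}}\Big).$$

If $q_0=\omega_m$, the sum in parentheses is at least $q_0$ and, by the arithmetic-geometric mean inequality, at least $t/\theta$. Then $\operatorname{Re}Z\ge m\theta\bar t$ and $Y\ge Mt/2$, so (a) holds.

If $\omega_{m-1}=1/(Mmn)$, we use that the sum is at least $t\bar t/(4\omega_{m-1})$. This gives $\Gamma\ge Mnt/8$. Since $6nt\le1$, (3.18) yields $|z^{2i}-1|\le\mathrm e^{6nt}-1\le12nt$ for $i<N$. Thus (b) holds.

Lemma 3.4 now proves (3.17). Since $\theta\le C\Theta_m$, part i follows. For $m=2+\lceil\log\min\{n,\kappa\}\rceil$ we have $\Theta_m\le C$ and $m\le C\Lambda$, which gives part ii. □

**Proof of Theorem 3.2:** Now $m=2$, $\theta=1$, and $\zeta$ is given by (3.4). The coefficients do not involve $N$. Since $|z|\le1+s_0\le1+\varepsilon/2$, we have $|1-(1-\varepsilon)z|\ge\varepsilon/2$. Also, $z$ is at least as close to $1$ as to $1/(1-\varepsilon)$, so

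$$|1-z|\le\frac{|1-(1-\varepsilon)z|}{1-\varepsilon}.$$

The two expressions in (3.4), together with (3.18), give

$$|\zeta|\le\frac{|z|}{1-\varepsilon}\le1+2\varepsilon<1+\frac1\ell,\qquad\ell|1-\zeta|\le8\ell^2|1-z|^2\le72t^2 .$$

With $\hat t=\min\{1,t\}$, (2.5) shows $\|\mathbf G(\zeta)-\mathbf G\|\le288\,\hat t^{\,2}$. By (3.19),

$$|Z|\le2(q_0+\hat t),\qquad\operatorname{Re}Z\ge2q_0+\hat t^{\,2}/2\ge\hat t(q_0+\hat t)/2 .$$

Hence (3.20) gives $Y\ge M\hat t^{\,2}/6\ge8\cdot288\,\hat t^{\,2}$. Condition (a) holds, and (3.17) gives $1/(1-\rho)\le8M\ell\sqrt\kappa$. □

**Remark 3.5** Lemma 3.4 also bounds the transient behavior of the schemes (3.15). Start with $\mathbf u^{(-i)}=\mathbf u^{(0)}$ and $\mathbf g^{(-i)}=0$ for $i\ge1$. Let $\mathbf u^{(*)}$ be the optimal control. Let $\mathbf w(z)$ be the generating function of the directions produced from the chosen initial interface data when the control is held at $\mathbf u^{(*)}$. By linearity and (3.1),

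$$\mathbf P(z)\sum_{j\ge0}(\mathbf u^{(j)}-\mathbf u^{(*)})z^j=\frac{a(z)}{1-z}(\mathbf u^{(0)}-\mathbf u^{(*)})-b(z)\mathbf w(z).$$

Since $a\mathbf P^{-1}=\mathbf I-b\mathbf P^{-1}\mathbf H(\zeta)$, Cauchy's estimate gives

$$\|\mathbf u^{(j)}-\mathbf u^{(*)}\|\le\frac{161\sqrt m\,\kappa}{(1+s_0)^j}\Big(\frac{\|\mathbf u^{(0)}-\mathbf u^{(*)}\|}{s_0}+\max_{|z|=1+s_0}\|\mathbf w(z)\|\Big).$$

For the extrapolated scheme, $N$ enters this bound only through the two terms that measure the initial errors.

## 4 Example

We evaluate $\kappa$ and $\ell$ for a variant of the distributed control problem in [3]. The state equation is

$$\partial_ty-\nu\Delta y+v\cdot\nabla y+\gamma y=1_{\Omega_c}u\qquad\text{in }\Omega\times(0,t_f),$$

with $\nu,\gamma>0$, constant $v$, and homogeneous Dirichlet conditions. The objective is

$$\frac12\int_0^{t_f}\Big(\|y-\hat y\|_{L^2(\Omega_o)}^2+\beta\|u\|_{L^2(\Omega_c)}^2\Big)dt,\qquad\beta>0 .$$

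We use a conforming Galerkin method, backward Euler with step $\Delta t$, and $N$ subintervals of equal length $\Delta T=t_f/N$.

The spatial bilinear form is bounded below by $\gamma\|y\|_{L^2}^2$. In $L^2$-orthonormal bases we therefore have $\|A_k\|\le(1+\gamma\Delta t)^{-1}$ and $\|B_k\|\le\Delta t(1+\gamma\Delta t)^{-1}$. Scale the discrete objective so that $Q_k\preceq\mu I$ and $R_k=\mu\beta I$, where $\mu=(\beta+\gamma^{-2})^{-1}$.

A span of $l$ time steps crosses at most $1+l\Delta t/\Delta T$ interfaces. Summing over the block subdiagonals gives, for real $z$ with $1\le z<1+\gamma\Delta T$,

$$\|\mathbf G(z)\|\le\sqrt\mu\,\Delta t\sum_{l\ge0}\frac{z^{1+l\Delta t/\Delta T}}{(1+\gamma\Delta t)^{l+1}}\le\frac{\sqrt\mu\,z}{\gamma-(z-1)/\Delta T}.$$

At $z=1$ this shows $\mathbf H\preceq\mathbf I$. At $z=1+1/\ell$ with $\ell\ge3/(\gamma\Delta T)$ the right side is at most $3$. Together with Lemma 2.2, the problem lies in $\mathcal P(\kappa,\ell,N)$ for

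$$\kappa=1+\frac1{\beta\gamma^2},\qquad\ell=\min\Big\{N,\Big\lceil\frac3{\gamma\Delta T}\Big\rceil\Big\}.$$

For fixed $\gamma$ and $\Delta T$, Theorem 3.2 gives $1/(1-\rho)=O(1+\beta^{-1/2})$, uniformly in the mesh, the time step, and $N$. In general $n\ge\frac14\min\{N,\gamma t_f\}$. This estimate grows with $N$ up to a threshold proportional to the horizon, which agrees qualitatively with the experiments in [3]. The lower bounds of Theorem 3.1 concern the whole class and are not asserted for this particular equation.

## 5 Conclusions

We have determined the optimal worst-case order of stationary scalar $m$-step accelerations of the parallel-in-time gradient-type method, for large condition numbers. For many subintervals the order is $\ell\kappa^{m/(2m-1)}$. Each momentum term thus improves the exponent, but even arbitrarily many terms leave a logarithmic factor. Extrapolating the exchanged states and adjoints removes both losses and gives $O(\ell\sqrt\kappa)$ with two steps.

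The lower bounds do not cover coefficients that vary with the iteration or the processor, preconditioned updates, or Krylov methods for the full optimality system. The constant $M$ was chosen to keep the proofs short. The coefficients (3.15) establish orders of convergence and would need tuning for computation, and we have not tested them numerically.
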